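\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Mst}{M^\star}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\alt}{\cM^{\mathrm{alt}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\aec}{\overline{\mathsf{aec}}}
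\newcommand{\dcov}{d_{\mathsf{cov}}}
\newcommand{\Ccov}{C_{\mathsf{cov}}}
\newcommand{\Clow}{C_{\mathsf{low}}}
\newcommand{\Caec}{C_{\mathsf{aec}}}
\newcommand{\alg}{\texorpdfstring{$\mathsf{AE}^2$}{AE2}}

\title{Non-Asymptotic Instance-Optimality:\\ A Short Proof via Tempered Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-time guarantee of \citet{WF} for instance-optimal
interactive decision making. Their main theorem states that, on a general model
class, the \alg{} algorithm has regret at most $1+\eps$ times the Graves-Lai
rate, plus lower-order terms governed by the Allocation-Estimation Coefficient.

We give a short, self-contained proof. It uses one supermartingale inequality for
tempered mixtures twice. On the whole class, the inequality bounds the estimation
error. On the alternatives to the true model, it bounds the information collected
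before the algorithm's test succeeds. The proof does without the original
smoothness assumption, and the resulting bound has no $\sqrt{\log T}$ term. We
also correct two details of the original lower-order constant, and show that no
algorithm can do without either correction.
\end{abstract}

\section{Introduction}

We study how quickly an algorithm for bandits or reinforcement learning can reach
the best regret possible on the instance it faces. The limiting rate has been
known since \citet{LR} and \citet{GL}. To attain it, a learner has to distribute
its decisions in proportions that depend on the unknown instance, and at a finite
horizon the cost of finding those proportions can exceed the leading term.
\citet{WF}, henceforth WF, bounded this cost for general model classes.

Their algorithm takes a few lines to state, but its analysis passes through nearly
twenty auxiliary results. The longest part bounds the information gathered while a
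likelihood ratio test keeps failing. It moves from the true model to the estimates
and back, and applies martingale concentration uniformly over a cover and over
dyadic ranges of a random time. The errors so introduced call for polynomially
weighted guarantees for an estimator that restarts in epochs.

\paragraph{Contributions.}
We show that none of these steps is needed. The information bound and the
estimation bound are two cases of a single inequality (Lemma~\ref{lem:mix}), whose
proof takes two paragraphs. The other ingredients are a scalar inequality and two
elementary facts about allocations. We analyze \alg{} itself, using the freedom in
WF's theorem to choose the estimation oracle. No result of WF is assumed.

\subsection{Interactive Decision Making}

We work in the framework of \citet{FKQR}. A model $M$ assigns to each decision
$\pi\in\Pi$ a law $M(\pi)$, with density $P^{M,\pi}$, for a reward-observation
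pair $y=(r,o)$. Its mean reward is $f^M(\pi)\in[0,1]$, its optimal decision is
$\pi_M$, and its gaps are $\Delta^M(\pi)=f^M(\pi_M)-f^M(\pi)$. The learner knows a
class $\cM$ that contains the true model $\Mst$. In each of $T$ rounds it picks a
distribution on $\Pi$, draws $\pi$ from it, and sees $y\sim\Mst(\pi)$. The regret
$\Reg(T)$ is the sum of the mean gaps of these distributions under $\Mst$. A star
stands for $\Mst$, as in $\pi_\star$ and $\Delta^\star$.

\subsection{Background: The Graves-Lai Program}

An \emph{allocation} $\eta$ is a nonnegative multiple of a distribution on $\Pi$.
Let $\Delta^M(\eta)$ and $\KL_\eta(M\|M')$ be the integrals of $\Delta^M(\pi)$ and
$\KL(M(\pi)\|M'(\pi))$ against $\eta$. Let $\alt(\pi)$ be the set of models in
$\cM$ for which $\pi$ is not optimal. The information of $\eta$ and the Graves-Lai
coefficient of $M$ are
\[
I^M(\eta)=\inf_{M'\in\alt(\pi_M)}\KL_\eta(M\|M'),
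\qquad
g^M=\inf\{\Delta^M(\eta): I^M(\eta)\ge1\}.
\]
For finite $\Pi$, an algorithm whose regret is subpolynomial on every model has
regret at least $(g^\star-o(1))\log T$ on $\Mst$ \citep{GL,DM}.

\subsection{The Allocation-Estimation Coefficient}

For $a\in(0,1)$ and a \emph{cap} $N$, let $\Lambda(M;a,N)$ be the set of
distributions $\lambda$ such that $\Delta^M(k\lambda)\le(1+a)g^M$ and
$I^M(k\lambda)\ge1-a$ for some $k\in(0,N]$. Taking the smallest $k$ that meets the
second requirement shows that $\lambda\in\Lambda(M;a,N)$ if and only if
\begin{equation}\label{eq:member}
\frac{\Delta^M(\lambda)}{I^M(\lambda)}\le\frac{1+a}{1-a}\,g^M
\qquad\text{and}\qquad
I^M(\lambda)\ge\frac{1-a}{N}.
\end{equation}
With no cap we write $\Lambda(M;a)$, and the second condition becomes
$I^M(\lambda)>0$. WF's Allocation-Estimation Coefficient is
\[
\aec_a(\cM)=\sup_{\xi}\ \inf_{\lambda,\omega}\
\sup_{M\in\cM:\ \lambda\notin\Lambda(M;a)}\
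\frac{1}{\E_{\Mhat\sim\xi}\KL_\omega(\Mhat\|M)}.
\]
Here $\xi$ is a distribution on $\cM$, $\lambda$ and $\omega$ are distributions on
$\Pi$, and an empty supremum is zero. The coefficient is nonincreasing in $a$.

\subsection{Main Results}

\begin{theorem}[Upper Bound---Informal Version of Theorem~\ref{thm:main}]
Under the conditions of Section~\ref{sec:reg}, \alg{} with a tempered posterior as
its oracle satisfies
\[
\E[\Reg(T)]\le(1+\eps)g^\star\log T
+\widetilde O^{+}\big(1+\aec_{\eps/12}(\cM)\big).
\]
The notation $\widetilde O^{+}$ hides logarithms and polynomial factors in
$1/\eps$, $\log\log T$ and the regularity parameters.
\end{theorem}

This implies WF's Theorem 1.1. Corollary~\ref{cor:WF} recovers their formal
statement (Theorem 2.1 and its full version, Theorem C.1), with two corrections to
a lower-order constant. Numbering refers to the arXiv version of WF.

\subsection{Organization}

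Section~\ref{sec:upper} states the algorithm and the bound, and
Section~\ref{sec:lower} shows that the corrections are forced.
Sections~\ref{sec:related} and~\ref{sec:disc} cover related work and scope. The
entire proof of the upper bound is in Appendices~\ref{app:tools}
and~\ref{app:upper}.

\paragraph{Additional notation.}
The letter $c$ denotes a universal constant that may change between occurrences,
and $\delta_\pi$ is the point mass at $\pi$. As in WF, measurability is taken for
granted and the minimum in the algorithm is assumed to be attained.

\section{The \alg{} Algorithm: Regret Bounds}\label{sec:upper}

\subsection{Regularity Conditions}\label{sec:reg}

We use the conditions of WF, omitting their smoothness assumption.

\begin{assumption}[Sub-Gaussian Log-Likelihood]\label{asm:subg}
For all $M,M',M''\in\cM$ and $\pi$, the variable
$Z=\log(P^{M',\pi}/P^{M'',\pi})(y)$ with $y\sim M(\pi)$ satisfies
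$\Prob(|Z-\E Z|\ge x)\le2e^{-x^2/V^2}$ for all $x\ge0$.
\end{assumption}

In particular, for each $\pi$ the laws $M(\pi)$ are mutually absolutely
continuous. Put
\[
K=\sup_{M,M'\in\cM,\ \pi\in\Pi}\KL(M(\pi)\|M'(\pi)).
\]
Then $K\le cV^2$. Indeed, the tail bound gives $\E e^{\E Z-Z}\le e^{cV^2}$
\citep[Proposition 2.5.2]{Ver}, and $\E e^{-Z}=1$ when $M'=M$.

\begin{assumption}[Bounded Covering Number]\label{asm:cov}
There are $\dcov,\Ccov\ge1$ such that, for all $\rho,\mu\in(0,1]$, the class has a
$(\rho,\mu)$-cover of size at most $(\Ccov/\rho\mu)^{\dcov}$. This is a subset of
$\cM$, together with an event $\cE$, with two properties. Every law $M(\pi)$ gives
$\cE^c$ probability at most $\mu$. Every $M\in\cM$ has an $M'$ in the subset with
$|\log P^{M,\pi}(y)-\log P^{M',\pi}(y)|\le\rho$ for all $\pi$ and all $y\in\cE$
that have positive density under some model.
\end{assumption}

\begin{assumption}[Minimum Gap]\label{asm:gap}
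There is $\Dmin>0$ with $\Delta^M(\pi)\ge\Dmin$ for all $M\in\cM$ and
$\pi\ne\pi_M$.
\end{assumption}

\begin{definition}[Information Content of Optimal Decision]\label{def:n}
Let $n_\beta$ be the least number with the following property. If $M\in\cM$,
$\Delta^M(\eta)\le(1+\beta)g^M$ and $I^M(\eta)\ge1-\beta$, then resetting the mass
of $\eta$ at $\pi_M$ to $n_\beta$ leaves information at least $1-2\beta$.
\end{definition}

Fix $\eps\in(0,1/2]$. Let the tolerances $(\alpha,\beta)$ be either
$(\frac{\eps}{4+2\eps},\frac\eps6)$ or $(\frac\eps6,\frac\eps{12})$. Both pairs
satisfy
\begin{equation}\label{eq:tol}
\frac\alpha2\le\beta\le\alpha\le\frac{\eps}{4+2\eps}\le\frac1{10},
\qquad
\frac{1-\beta}{1-2\beta}\le1+\alpha .
\end{equation}
We abbreviate
\[
A=\aec_{\alpha/2}(\cM)\le\aec_{\eps/12}(\cM),\quad
n=n_\beta,\quad
G=\sup_{M}g^M,\quad
\underline g=\inf_{M:\,g^M>0}g^M,\quad
\bar d=\dcov\log(e\Ccov).
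\]
The bounds are vacuous unless $A$, $n$ and $G$ are finite, so we assume they are.

\subsection{The \alg{} Algorithm}

The algorithm has a cap $N$ and a weight
$q=(4N+\eps\underline g)/(4N+2\eps\underline g)$. It stores only the data
$(\pi^i,y^i)_{i<s}$ of its explore steps, where the counter $s$ starts at $1$. An
oracle turns these data into a distribution $\xi^s$ on $\cM$. Call a decision
\emph{greedy} if it maximizes $\E_{M\sim\xi^s}f^M$. Round $t$ proceeds as follows.
\begin{itemize}
\item \emph{Exploit.} If some greedy $\widehat\pi$ satisfies
\begin{equation}\label{eq:test}
\sum_{i<s}\E_{\Mhat\sim\xi^i}\log\frac{P^{\Mhat,\pi^i}(y^i)}{P^{M,\pi^i}(y^i)}
\ge\log(t\log t)
\quad\text{for all }M\in\alt(\widehat\pi),
\end{equation}
then play $\widehat\pi$.
\item \emph{Explore.} Otherwise, let $(\lambda^s,\omega^s)$ minimize
\begin{equation}\label{eq:prog}
\sup_{M\in\cM:\ \lambda\notin\Lambda(M;\alpha,N)}\
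\frac1{\E_{\Mhat\sim\xi^s}\KL_\omega(\Mhat\|M)}.
\end{equation}
Play $\pi^s\sim p^s:=q\lambda^s+(1-q)\omega^s$, record $y^s$, and increase $s$ by
one.
\end{itemize}

\paragraph{Estimation oracle.}
Let $\cS\subseteq\cM$ be nonempty. For $j\ge1$ take a $(1/j,1/j^3)$-cover of $\cM$
as in Assumption~\ref{asm:cov}, with event $\cE_j$. Group the members of $\cS$ by
the cover element that approximates them, and form $\cS_j$ by picking one member
of each group. Then $|\cS_j|\le(\Ccov j^4)^{\dcov}$, and on $\cE_j$ each model in
$\cS$ has log-densities within $2/j$ of those of its representative. For
$\theta\in(0,1)$, define a prior and its tempered posterior by
\[
w_\cS=\sum_{j\ge1}\frac{\mathrm{Unif}(\cS_j)}{j(j+1)},
\qquad
\nu^s_{\cS,\theta}(M)\propto w_\cS(M)\prod_{i<s}P^{M,\pi^i}(y^i)^\theta .
\]
Our oracle is $\xi^s=\nu^s_{\cM,1/2}$.

\subsection{\alg{} Algorithm: Regret Bound}

\begin{theorem}[Regret Bound for \alg{}]\label{thm:main}
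Suppose that Assumptions~\ref{asm:subg}--\ref{asm:gap} hold, that $g^\star>0$, and
that
\begin{equation}\label{eq:N}
N\ge\frac{8G}{\Dmin^2}\Big(\frac1\beta+Kn\Big).
\end{equation}
Set $\Gamma=\frac{6N}{\Dmin}\big(1+\frac{KA}{\eps}\big)$ and
$C=\bar d\,(1+K+V)(1+\Gamma)$. Then for all $T\ge3$,
\[
\E[\Reg(T)]\le(1+\eps)g^\star\log T
+c\,C\log^{3/2}\Big(\frac{C\log T}{\eps}\Big).
\]
\end{theorem}

For $T\le2$ the regret is at most $2$. Inserting WF's cap gives their form of the
bound.

\begin{corollary}[Wagenmaker--Foster]\label{cor:WF}
Suppose that Assumptions~\ref{asm:subg}--\ref{asm:gap} hold and $g^\star>0$.
Enlarge $V$ if necessary so that $K\le2V$, and take
$N=64G\Dmin^{-2}(\beta^{-1}+Vn)$. Then for all $T\ge3$,
\begin{equation}\label{eq:WF}
\E[\Reg(T)]\le(1+\eps)g^\star\log T+A\,\Caec\log^{3/2}(\log T)+\Clow\log^{1/2}T,
\end{equation}
where
\[
\Caec=c\,\frac{V^2\bar d\,G}{\eps\Dmin^3}\Big(\frac1\eps+Vn\Big)\log^{3/2}\Clow,
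\qquad \Clow=c\,Q\log^{3/2}Q,
\]
and $Q=\bar d\,(1+G)(1+\sqrt A)(1+n)(1+V^2)/(\eps\Dmin^3)$.
\end{corollary}

\begin{remark}[Comparison with the Original Statement]\label{rem:compare}
WF let $\Clow$ be multilinear, up to logarithms, in
\[
G,\ \ \mathsf{aec}^{1/2},\ \ \eps^{-2},\ \ \Dmin^{-3},\ \ n,\ \ L_{\KL}^2,\ \
V^{13/2},\ \ \dcov,\ \ \log\Ccov,\ \ \log\log T.
\]
Here $\mathsf{aec}\ge A$ is the variant of the coefficient with the mixture
$\E_\xi\Mhat$ placed inside the divergence, and $L_{\KL}$ is their smoothness
constant. Our $\Clow$ is within this allowance. We write $\log(e\Ccov)$ for their
$\log\Ccov$ so that it does not vanish at $\Ccov=1$. There are two corrections.
\begin{enumerate}
\item WF use $K\le2V$ throughout and deduce it from Assumption~\ref{asm:subg}
(their Lemma C.13). That assumption gives only $K\le cV^2$, so we state the
inequality as a normalization of $V$.
\item WF print $\log\Clow$ in $\Caec$. The exponent should be $3/2$.
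\end{enumerate}
\end{remark}

\begin{remark}[Tolerances]
The first pair $(\alpha,\beta)$ is that of WF's Theorem C.1, the version they
prove. Their main-text pseudocode has $\alpha=\eps/6$. The second pair covers that
choice, with $n_{\eps/12}$ in place of the printed $n_{\eps/6}$. Their Lemma B.4
needs the same index at that tolerance.
\end{remark}

\subsection{Overview of Analysis}

As in WF, Ville's inequality makes the exploit phase cheap. Call an explore step
\emph{good} if $\lambda^s$ is near-optimal for $\Mst$ and $\pi_\star$ is greedy,
and \emph{bad} otherwise.

\paragraph{Bad steps.}
Each bad step produces estimation error at least $1/\Gamma$. Lemma~\ref{lem:mix}
says that the cumulative error of a tempered posterior on $\cS$ is at most the
log-likelihood ratio of $\Mst$ against any member of $\cS$, plus a covering term.
For $\cS=\cM$ we take that member to be $\Mst$, and conclude that bad steps are
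few.

\paragraph{Good steps.}
A good step costs about $g^\star I^\star(p^s)$. Run, in the analysis only, a second
posterior on $\cS=\alt(\pi_\star)$. Its Kullback-Leibler error at step $s$ is at
least $I^\star(p^s)$, because every model it can propose is an alternative. At the
last good step the test fails, so some alternative has log-likelihood ratio at most
about $\log T$. The same lemma then bounds the total information by about
$\log T$.

\section{Lower Bounds for the Lower-Order Constant}\label{sec:lower}

The two corrections in Remark~\ref{rem:compare} are not a cost of our method.

\begin{proposition}\label{prop:lower}
Let $\eps=1/2$, and let $\Clow$ be any fixed function of the form described in
Remark~\ref{rem:compare}. Alter \eqref{eq:WF} in one of two ways:
\begin{enumerate}
\item[(a)] drop the normalization $K\le2V$; or
\item[(b)] replace $\log^{3/2}\Clow$ by $\log^b\Clow$ for some $b<3/2$.
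\end{enumerate}
Then there are a horizon and a finite class, satisfying all of WF's assumptions,
such that every algorithm violates the altered bound on some model with
$g^\star>0$.
\end{proposition}

The examples are in Appendix~\ref{app:lower}. The upper bound does not use them.

\section{Additional Related Work}\label{sec:related}

\paragraph{The original analysis.}
The algorithm, the coefficient and the theorem are due to WF, and we know of no
other proof of the theorem. We keep three parts of their reasoning: the treatment
of the exploit phase, the case distinction for explore steps, and the adjustment of
allocations in Lemma~\ref{lem:cap}. The lower bound on $g^M$ in
Lemma~\ref{lem:glb} is also theirs. All are proved below.

\paragraph{Instance-optimal algorithms.}
Alternating between a test and exploration goes back at least to \citet{GL}; see
also \citet{CMP} and \citet{DSK}. For linear bandits, \citet{KLVS} bound the total
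information gain through exponential weights on alternatives. This is the nearest
precedent for our second posterior. \citet{KJ} use a posterior on alternatives for
policy identification. \citet{DM} analyze a likelihood ratio test through R\'enyi
divergences of order close to one, which correspond to our small $\theta$.
\citet{Ram} and \citet{DS} characterize attainable first-order rates for regret and
identification in bandits using e-processes.

\paragraph{Tempered posteriors.}
The supermartingale in Lemma~\ref{lem:mix} is the standard one for tempered
posteriors \citep{Zha,CMB}, and WF use it for estimation. Priors built from a
sequence of finite covers appear in \citet{GGV}. The sum in \eqref{eq:SR} is the
Shiryaev--Roberts statistic of change-point detection \citep{Shi,Rob}.

\paragraph{Comparison of divergences.}
Lemma~\ref{lem:div} is a variant of known inequalities. See \citet{WS} and
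\citet{YB} for the Hellinger case, and \citet{SV} and \citet{GM} for general
orders.

\section{Discussion}\label{sec:disc}

The stopping behavior of \alg{} follows from the same estimate that controls its
oracle. We close with two comments on scope.
\begin{itemize}
\item We have not treated WF's second algorithm, $\mathsf{AE}^2_\star$, which
adapts to the gap of the true model, or their lower bounds for learning an
allocation.
\item Our lower-order term is polynomial in $\log\log T$ for each fixed $\eps$, but
it grows with $1/\eps$. It therefore does not identify the second-order term when
the leading constant is exactly $g^\star$.
\end{itemize}

\appendix

\section{Technical Tools}\label{app:tools}

The hypotheses of Theorem~\ref{thm:main} are in force. Since $g^\star>0$, two
models in $\cM$ have different optimal decisions. Hence every $\alt(\pi)$ is
nonempty and $\Dmin\le1$.

Exploit rounds leave the stored data unchanged. We may therefore let the explore
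step run forever under $\Mst$, producing $(\xi^s,p^s,\pi^s,y^s)_{s\ge1}$ with
filtration $(\cF_s)$. By round $T$ the algorithm has used the first $\tau\le T$
terms. The event $\{\tau\ge s\}$ lies in $\cF_{s-1}$, so $\tau$ is a stopping time.
Put
\[
m=\E\tau,\qquad
\ell_s(M)=\log\frac{P^{\Mst,\pi^s}(y^s)}{P^{M,\pi^s}(y^s)},\qquad
L_s(M)=\sum_{i\le s}\ell_i(M).
\]
For $\theta\in(0,1)$ and equivalent laws $P,P'$, define
\[
h_\theta(P\|P')=\frac{1-\E_P[(dP'/dP)^\theta]}{\theta}\ge0 .
\]
The case $\theta=1/2$ is the squared Hellinger distance, which is symmetric. The
error of a tempered posterior at step $s$ is
\[
e_s(\cS,\theta)=\E_{M\sim\nu^s_{\cS,\theta}}\,\E_{\pi\sim p^s}\,
h_\theta(\Mst(\pi)\|M(\pi)).
\]
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ has
supremum at least $x$ with probability at most $1/x$.

\subsection{Online Learning}

\begin{lemma}\label{lem:mix}
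For each nonempty $\cS\subseteq\cM$ and $\theta\in(0,1)$, there is a random
variable $Y$ with $\E Y\le D:=10\bar d\log(m+3)$ such that, almost surely,
\[
\sum_{i\le s}e_i(\cS,\theta)\le L_s(M)+\frac Y\theta
\qquad\text{for all }0\le s\le\tau\text{ and }M\in\cS .
\]
\end{lemma}

\begin{proof}
Write $e_s=e_s(\cS,\theta)$ and $W_s=\E_{M\sim w_\cS}\exp(-\theta L_s(M))$. The
ratio $W_s/W_{s-1}$ is the average of $\exp(-\theta\ell_s(M))$ under
$\nu^s_{\cS,\theta}$, so its conditional mean is
$1-\theta e_s\le\exp(-\theta e_s)$. Thus $W_s\exp(\theta\sum_{i\le s}e_i)$ is a
supermartingale starting at $1$. Let $U$ be the logarithm of its supremum. Ville's
inequality gives $\E U\le1$, and for all $s$,
\[
\theta\sum_{i\le s}e_i\le U-\log W_s.
\]

Say that level $j$ \emph{fails} if one of $y^1,\dots,y^j$ lies outside $\cE_j$. The
number $F$ of failing levels satisfies $\E F\le\sum_jj\cdot j^{-3}<2$. Some level
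$j$ with $\tau<j\le\tau+1+F$ does not fail. For $s\le\tau$, the representative
$M'\in\cS_j$ of $M$ then has $L_s(M')\le L_s(M)+2$. Its prior mass is at least
$(2\Ccov j^6)^{-\dcov}$. Keeping only this term of $W_s$ proves the inequality with
\[
Y=U+2+\dcov\log\big(2\Ccov(\tau+1+F)^6\big).
\]
By Jensen's inequality, $\E Y\le3+\dcov\log(2\Ccov)+6\dcov\log(m+3)\le D$.
\end{proof}

\subsection{Comparison of Divergences}

\begin{lemma}\label{lem:div}
Let $\gamma>0$ and $B=K+V\sqrt{\log(1+2V/\gamma)}$. If $P=M(\pi)$ and $P'=M'(\pi)$
with $M,M'\in\cM$, then for all $\theta\in(0,1)$,
\[
\KL(P\|P')\le\frac{1+\theta B}{1-\theta}\,h_\theta(P\|P')+\gamma .
\]
\end{lemma}

\begin{proof}
Let $\ell=\log(dP/dP')$, $\phi(u)=e^{-u}-1+u$ and
$\psi(u)=\phi(u)-\phi(\theta u)/\theta$. Since $\E_Pe^{-\ell}=1$, we have
$\KL=\E_P\phi(\ell)$ and $h_\theta=\E_P\psi(\ell)$. The function
\[
\frac{(1+u_+)\phi(u)}{u^2}=
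\begin{cases}
\int_0^1(1-t)e^{-tu}\,dt,&u<0,\\[2pt]
1-\int_0^1te^{-tu}\,dt,&u>0,
\end{cases}
\]
increases with $|u|$ on each half-line. Comparing its values at $\theta u$ and $u$
gives $(1+\theta u_+)\phi(\theta u)\le\theta^2(1+u_+)\phi(u)$, which rearranges to
\[
(1-\theta)\phi(u)\le(1+\theta u_+)\psi(u).
\]
In particular $\psi\ge0$. For $u\ge0$ we also have
$\theta\psi(u)=1-\theta+\theta e^{-u}-e^{-\theta u}\le1-\theta$. Using
$u_+\le B+(u-B)_+$, we obtain
\[
\phi(u)\le\frac{1+\theta B}{1-\theta}\,\psi(u)+(u-B)_+ .
\]
Set $u=\ell$ and take expectations. By Assumption~\ref{asm:subg},
\[
\E_P(\ell-B)_+\le\int_{B-K}^\infty2e^{-x^2/V^2}dx\le2Ve^{-(B-K)^2/V^2}\le\gamma .
\qedhere
\]
\end{proof}

\subsection{Properties of the Graves-Lai Program}

\begin{lemma}\label{lem:glb}
If $g^M>0$, then $I^M(\eta)\le K\,\eta(\Pi\setminus\{\pi_M\})$ for every allocation
$\eta$. Consequently $G\ge\underline g\ge\Dmin/K$.
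\end{lemma}

\begin{proof}
We have $I^M(\delta_{\pi_M})=0$, since otherwise a multiple of $\delta_{\pi_M}$
would be feasible at no cost. The remaining mass contributes at most $K$ per unit
against any alternative, and it costs at least $\Dmin$ per unit.
\end{proof}

\begin{lemma}\label{lem:cap}
The minimum value of \eqref{eq:prog} is at most $A$.
\end{lemma}

\begin{proof}
It suffices to find, for each $\lambda$, a single $\lambda'$ that lies in
$\Lambda(M;\alpha,N)$ whenever $\lambda\in\Lambda(M;\alpha/2)$. Let
$\zeta=2G/(\Dmin N)$. By \eqref{eq:N}, $\zeta\le\beta\Dmin/4$ and $4Kn\zeta\le1$.
Write $\lambda=(1-z)\delta_{\pi_0}+z\mu$, where $\pi_0$ is a decision of largest
mass and $\mu(\{\pi_0\})=0$. Set
\[
\lambda'=(1-\zeta)\delta_{\pi_0}+\zeta\mu\quad\text{if }0<z<\zeta,
\qquad \lambda'=\lambda\quad\text{otherwise.}
\]
Fix $M$ with $\lambda\in\Lambda(M;\alpha/2)$. We check the two conditions in
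\eqref{eq:member}.

\emph{First condition.}
Since $(1+\alpha)\frac{1+\alpha/2}{1-\alpha/2}\le\frac{1+\alpha}{1-\alpha}$, it is
enough that passing to $\lambda'$ multiplies $\Delta^M/I^M$ by at most $1+\alpha$.
We may assume $0<z<\zeta$.
\begin{itemize}
\item Suppose $\pi_M\ne\pi_0$. Then $\Delta^M(\lambda)\ge\Dmin/2$, so
$\Delta^M(\lambda')\le\Delta^M(\lambda)+\zeta\le(1+\beta/2)\Delta^M(\lambda)$. Also
$\lambda'\ge(1-\zeta)\lambda$. The factor is thus at most
$(1+\beta/2)/(1-\beta/4)\le1+\alpha$.
\item Suppose $\pi_M=\pi_0$. Then $\Delta^M(\lambda)>0$ forces $g^M>0$. For
$k=(1-\beta)/I^M(\lambda)$, Lemma~\ref{lem:glb} gives $kz\ge1/(2K)$.
Definition~\ref{def:n} applies to $k\lambda$, because $\alpha/2\le\beta$. The
allocation $(kz/\zeta)\lambda'$ agrees with $k\lambda$ away from $\pi_M$, and has
mass at least $1/(4K\zeta)\ge n$ at $\pi_M$. It therefore has the same cost, and
information at least $1-2\beta$. The factor is at most
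$(1-\beta)/(1-2\beta)\le1+\alpha$.
\end{itemize}

\emph{Second condition.}
Unless $\lambda=\delta_{\pi_M}$, we have $\lambda'(\{\pi_M\})\le1-\zeta$, so
$\Delta^M(\lambda')\ge\zeta\Dmin=2G/N$. The first condition then gives
$I^M(\lambda')\ge1/N$. If $\lambda=\delta_{\pi_M}$, Definition~\ref{def:n} gives
$nI^M(\lambda)\ge1-2\beta$. This suffices, because $N\ge8n$ by \eqref{eq:N} and
Lemma~\ref{lem:glb}.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

Let $R_s=\sum_{i\le s}\E_{M\sim\xi^i}\ell_i(M)$, which is integrable by
Assumption~\ref{asm:subg}. The left side of the test \eqref{eq:test} equals
$L_{s-1}(M)-R_{s-1}$. By Jensen's inequality,
\[
\E[e^{R_{s-1}-R_s}\mid\cF_{s-1}]
\le\E_{M\sim\xi^s}\E[e^{-\ell_s(M)}\mid\cF_{s-1}]=1,
\]
so $e^{-R_s}$ is a supermartingale.

\subsection{Bounding Regret of Exploit Phase}

If round $t$ exploits a decision other than $\pi_\star$, then \eqref{eq:test} holds
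for $M=\Mst$, and so $\sup_se^{-R_s}\ge t\log t$. By Ville's inequality, the
expected regret of the exploit phase is at most
\begin{equation}\label{eq:exploit}
2+\sum_{t=3}^T\frac1{t\log t}\le3+\log\log T .
\end{equation}

\subsection{Bounding Regret of Explore Phase}

Take $\gamma=1/(m+2\Gamma)$, let $B$ be as in Lemma~\ref{lem:div}, and put
$X=(2+B)D$. These numbers are deterministic and appear only in the analysis. Write
$e_s=e_s(\cM,1/2)$. Lemma~\ref{lem:mix} with $M=\Mst$, and Lemma~\ref{lem:div} with
$\theta=1/2$, give
\begin{equation}\label{eq:est}
\E\sum_{s\le\tau}e_s\le2D,
\qquad
\max\big\{\E_{M\sim\xi^s}\KL_{p^s}(\Mst\|M),\
\E_{M\sim\xi^s}\KL_{p^s}(M\|\Mst)\big\}\le(2+B)e_s+\gamma .
\end{equation}
A step $s\le\tau$ is \emph{good} if $\lambda^s\in\Lambda(\Mst;\alpha,N)$ and
$\pi_\star$ is greedy. Otherwise it is \emph{bad}.

\paragraph{Step 1: The cost of a near-optimal allocation.}
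Suppose $\lambda^s\in\Lambda(\Mst;\alpha,N)$. We have
$I^\star(p^s)\ge qI^\star(\lambda^s)$ and
$\Delta^\star(p^s)\le q\Delta^\star(\lambda^s)+1-q$. Moreover $q\ge1/2$ and
$1-q\le q\eps g^\star/(4N)$. So \eqref{eq:member} and \eqref{eq:tol} yield
\begin{equation}\label{eq:good}
I^\star(p^s)\ge\frac1{3N},
\qquad
\Delta^\star(p^s)\le\frac{1+\alpha+\eps/4}{1-\alpha}\,g^\star I^\star(p^s)
\le\Big(1+\frac{3\eps}4\Big)g^\star I^\star(p^s).
\end{equation}

\paragraph{Step 2: Bad steps are few.}
At a bad step, the maximum in \eqref{eq:est} is at least $1/\Gamma$. There are two
cases.
\begin{itemize}
\item Suppose $\lambda^s\notin\Lambda(\Mst;\alpha,N)$. Lemma~\ref{lem:cap} gives
$A\,\E_{M\sim\xi^s}\KL_{p^s}(M\|\Mst)\ge1-q$. By Lemma~\ref{lem:glb},
$A/(1-q)\le5NA/(\eps\underline g)\le\Gamma$.
\item Otherwise \eqref{eq:good} holds, and some $\pi$ has a larger mean than
$\pi_\star$ under $\xi^s$. With $a=\xi^s(\alt(\pi_\star))$, this gives
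$0<\E_{M\sim\xi^s}[f^M(\pi)-f^M(\pi_\star)]\le a-(1-a)\Dmin$, so $a\ge\Dmin/2$.
Hence $\E_{M\sim\xi^s}\KL_{p^s}(\Mst\|M)\ge aI^\star(p^s)\ge\Dmin/(6N)\ge1/\Gamma$.
\end{itemize}
As $\gamma\le1/(2\Gamma)$, every bad step has $2\Gamma(2+B)e_s\ge1$. Summing and
using \eqref{eq:est},
\begin{equation}\label{eq:bad}
\E[\text{number of bad steps}]\le4\Gamma X .
\end{equation}

\paragraph{Step 3: The information in good steps.}
Let $S=\sum_{s\text{ good}}I^\star(p^s)$. Let $\sigma+1$ be the last good step, with
$\sigma=0$ if there is none. At that step $\pi_\star$ was greedy and failed the
test, so some $M\in\alt(\pi_\star)$ satisfies
\[
L_\sigma(M)\le\log(T\log T)+R_\sigma .
\]
This also holds trivially when $\sigma=0$.

Choose $\theta=\eps/(8B+8+\eps)$, so that $(1+\theta B)/(1-\theta)=1+\eps/8$. An
infimum over alternatives is at most an average over them. Lemma~\ref{lem:div}
therefore gives, for every $s$,
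\[
I^\star(p^s)\le(1+\eps/8)\,e_s(\alt(\pi_\star),\theta)+\gamma .
\]
Sum over $s\le\sigma$, apply Lemma~\ref{lem:mix} to $\alt(\pi_\star)$, and bound the
information at step $\sigma+1$ by $K$. This gives
\begin{equation}\label{eq:S}
S\le K+\gamma\tau+(1+\eps/8)\big(\log(T\log T)+R_\sigma+Y/\theta\big),
\qquad \E Y\le D.
\end{equation}

It remains to bound $\E R_\sigma$. Since $\sigma$ need not be a stopping time, we
compare it with $\tau$. Optional stopping for the supermartingale $e^{-R}$ gives
\begin{equation}\label{eq:SR}
\E e^{R_\sigma-R_\tau}
\le\sum_{s\ge0}\E\big[\mathbf 1\{s\le\tau\}\,e^{R_s-R_\tau}\big]
\le\sum_{s\ge0}\Prob(s\le\tau)=m+1 .
\end{equation}
Also, by \eqref{eq:est},
$\E R_\tau=\E\sum_{s\le\tau}\E_{M\sim\xi^s}\KL_{p^s}(\Mst\|M)\le2X+1$. Jensen's
inequality now gives $\E R_\sigma\le2X+1+\log(m+1)\le3X$. Insert this in
\eqref{eq:S}, with $D/\theta\le8X/\eps$ and $K+\gamma m\le X/10$:
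\begin{equation}\label{eq:ES}
\E S\le(1+\eps/8)\log(T\log T)+11X/\eps .
\end{equation}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each bad step costs at most $1$. By \eqref{eq:good}, the good steps cost at most
$(1+3\eps/4)g^\star S$ in total. We have $(1+3\eps/4)(1+\eps/8)\le1+\eps$ and
$g^\star/\eps\le N\le\Gamma$. So \eqref{eq:exploit}, \eqref{eq:bad} and
\eqref{eq:ES} give
\begin{equation}\label{eq:total}
\E[\Reg(T)]\le(1+\eps)g^\star\log T+c\,(1+\Gamma)(X+\log\log T).
\end{equation}
Put $x=C(m+3)$ and $H=C\eps^{-1}\log T\ge2$. The definitions of $B$ and $D$ give
$(1+\Gamma)X\le c\,C\log^{3/2}x$. By \eqref{eq:good} there are at most $3NS$ good
steps, so
\[
m\le4\Gamma X+3N\,\E S\le cH\log^{3/2}x .
\]
Thus $x\le cH^2\log^{3/2}x\le cH^2\sqrt x$, whence $\log x\le c\log H$. The last
term of \eqref{eq:total} is therefore at most $c\,C\log^{3/2}H$.
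\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:WF}]
The cap satisfies \eqref{eq:N} because $K\le2V$. Together with $K\le cV^2$, this
inequality also gives $K(1+K+V)\le cV^2$. Hence
\[
C\le c\,A\,\frac{V^2\bar d\,G}{\eps\Dmin^3}\Big(\frac1\eps+Vn\Big)+cQ,
\qquad C/\eps\le cQ^3 .
\]
Since $Q\ge2$ and $T\ge3$, we get $\log H\le c\log Q\cdot\log\log T$. Substitute
these bounds in Theorem~\ref{thm:main}, and use
$\log^{3/2}(\log T)\le c\log^{1/2}T$ in the term coming from $cQ$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

WF's smoothness assumption asks that, at every decision,
\[
|\KL(M\|M'')-\KL(M'\|M'')|\le L_{\KL}\sqrt{\KL(M\|M')}.
\]
For a finite class in which every $\Lambda(M;\alpha/2)$ is nonempty, any $\omega$
gives
\begin{equation}\label{eq:finite}
A\le\frac{2}{\min_{M\ne M'}\KL_\omega(M\|M')},
\qquad
\mathsf{aec}\le
\frac{4}{\min_{M\ne M'}\E_{\pi\sim\omega}h_{1/2}(M(\pi)\|M'(\pi))}.
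\end{equation}
For the first bound, choose $\lambda$ near-optimal for the most likely model under
$\xi$. Every other model has mass at most $1/2$. For the second, choose $\lambda$
for the model nearest to the mixture in Hellinger distance, and use the triangle
inequality and $h_{1/2}\le\KL$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Take arms $0,1,\dots,k$ with Gaussian rewards of variance $v=k^{-1/50}$. For
$1\le j\le k$, model $M_j$ has mean $1/2$ at arm $j$ and $0$ elsewhere. Model $M_0$
has mean $1$ at arm $0$ and $1/2$ elsewhere.

Here $\Dmin=1/2$ and $g^{M_0}=0$. For $j\ge1$ we have $g^{M_j}=v$, since only $M_0$
agrees with $M_j$ at arm $j$, and it is most cheaply excluded at arm $0$. Every
nonzero divergence is at least $1/(8v)$, so $n\le8v$. We may take
$V=L_{\KL}=\sqrt{2/v}$, $\dcov=1$ and $\Ccov=k+1$. With $\omega$ uniform,
\eqref{eq:finite} gives $A=O(kv)$ and $\mathsf{aec}=O(k)$. At $T=\lfloor k/2\rfloor$
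the altered bound is therefore $\widetilde O(kv+\sqrt k\,v^{-17/4})=o(k)$.

Now run any algorithm with all means equal to zero. It misses a uniformly random arm
$j\in\{1,\dots,k\}$ with probability at least $1/2$. Under $M_j$ the run is
identical until arm $j$ is played. So some $M_j$ has expected regret at least
$T/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Let $u$ be a large integer, and take $k=4^u$ and $v=1$ above. Besides $M_0$, use one
model for each key $x\in\mathbb F_2^{2u^2}$. Its arms are those of $M_{j(x)}$, where
$j(x)\in\{1,\dots,k\}$ is encoded by the first $2u$ bits of $x$. Arms return a
blank observation.

Add a \emph{query} decision with reward $\mathcal N(0,1)$. With probability
$1-e^{-u}$ its observation is blank. Otherwise it is a noisy equation
$(a,\langle a,x\rangle+\chi)$, where $a$ is uniform and $\chi$ is an independent bit
with $\Prob(\chi=0)/\Prob(\chi=1)=e^{\sqrt u}$. Model $M_0$ answers queries with the
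key $0$.

\emph{Parameters.}
As before, $\Dmin=1/2$, $G\le1$, $n\le8$, and each keyed model has $g^M>0$. At the
query, a log-likelihood ratio is bounded by $\sqrt u$ in absolute value and is
nonzero with probability at most $e^{-u}$. So we may take $V=O(1)$ with $K\le2V$.
All pairs of distinct keys have the same divergence at the query, of order
$\sqrt u\,e^{-u}$, so $L_{\KL}=O(1)$. Their squared Hellinger distance there is of
order $e^{-u}$. With $\omega$ uniform on arm $0$ and the query, \eqref{eq:finite}
gives $A=O(e^u/\sqrt u)$ and $\mathsf{aec}=O(e^u)$.

If $\mu\ge e^{-u}$, then $k+1$ models form a cover, with $\cE$ the event of a blank
observation. Otherwise use the whole class. Thus $\dcov=2u$ and $\Ccov=e$ are
valid. At $T=\lfloor u^2e^u/4\rfloor$ the altered bound is
\[
O\big(e^uu^{1/2+b}\log^{3/2}u\big)+e^{u/2}\,\mathrm{poly}(u)=o(T),
\]
where we have assumed, as we may, that $b\ge0$.

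\emph{Regret.}
Draw $x$ uniformly, and draw the first $u^2$ equations in advance. Except with
probability at most $2^{u^2+2u-2u^2}=o(1)$, the span of their vectors $a$ meets the
span of the first $2u$ coordinate vectors only at zero. Given such vectors, the
equations are independent of $j(x)$.

Consider a reference run in which all means are zero and only these $u^2$ equations
are ever delivered. It plays arm $j(x)$ with probability at most $T/k+o(1)=o(1)$.
The true run can be coupled to agree with it until arm $j(x)$ is played or a further
equation arrives. By Markov's inequality, the latter has probability at most
$Te^{-u}/u^2\le1/4$. So the optimal arm is never played with probability at least
$3/4-o(1)$, and some keyed model has expected regret $\Omega(T)$.
\end{proof}

\end{document}
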